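# Global jump filters and extrapolated realized volatility

Claude

*Autonomous unpublished manuscript*

*Summary.* A global jump filter deletes the largest absolute increments of a semimartingale. We ask how many of the $n$ increments can be deleted before the remaining order statistics cease to determine the integrated volatility efficiently. The known limit theorem allows $n^\delta$ deletions with $\delta<1/2$. We show that the sharp boundary is
$$\delta_*=1-\tfrac2\pi(1-\sin D)=0.7922\ldots,\qquad\text{where } D=\cos D .$$
Below $\delta_*$, an estimator that extrapolates the deleted tail has the same mixed normal limit as the realized volatility without jumps. Above $\delta_*$, no function of the remaining order statistics is uniformly $\sqrt n$-consistent. More generally, we find the minimax exponent for $n^\delta$ deletions and $n^\xi$ jumps, for all $0\le\xi<\delta<1$. For a fixed cut-off ratio, the minimax rate is $\exp\{-(c+o(1))\log n/\log\log n\}$ with an explicit constant $c$.

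## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$, consider
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dw_s+J_t ,$$
where $w$ is a standard Wiener process, $b$ and $\sigma$ are càdlàg and adapted, and $J$ is an adapted step process. The quantity to be estimated is $\Theta=\int_0^1\sigma_t^2dt$. The data are the increments $\Delta_jX=X_{t_j}-X_{t_{j-1}}$, where $t_j=j/n$.

Jumps can be handled by a deterministic threshold (Mancini [13]), by combining neighbouring increments (Barndorff-Nielsen and Shephard [3], Andersen et al. [2]), or by quantiles in short blocks (Christensen et al. [6]). Jacod and Reiss [11] studied minimax rates when all increments are available.

Inatsugu and Yoshida [8, 9] proposed to rank all the increments and delete the largest ones. They proved in [9] that the resulting global realized volatility is asymptotically efficient if $n^\delta$ increments are deleted with $\delta<1/2$. This holds even if the increments are ranked without normalization by the spot volatility. For a fixed cut-off ratio, their simulations show a bias when the normalization is omitted.

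The restriction $\delta<1/2$ is necessary for their estimator, because the deleted squares must be negligible. We ask whether it is a restriction on the *filter*. That is, how much information about $\Theta$ is left in the order statistics that pass an unnormalized global filter?

In this paper, we answer this question with matching upper and lower bounds. For example, suppose that there are at most $n^{\delta/2}$ jumps. The efficient limit theorem can be kept for all $\delta<\delta_*$. For $\delta\ge\delta_*$, the optimal exponent $\beta$ in the rate $n^{-\beta}$ is given by
$$\beta=\frac{\theta+\sin\theta}{\pi},\qquad 1-\cos\theta=\frac\pi2(1-\delta).$$
At $\delta=0.9$ this is $0.352\ldots$, whereas the trimmed sum has a bias of order at least $n^{-0.1}\log n$.

The organization is as follows. Section 2 gives the conditions and defines the exponent, and Section 3 collects the lemmas. Section 4 treats a fixed cut-off ratio. Section 5 proves asymptotic mixed normality with a moving threshold, and Section 6 proves optimality.

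We close with the origin of the methods. Up to an explicit factor, the density of a squared increment chosen at random is approximately a Laplace transform. The filter hides this transform beyond a point of order $\log n$.

The closest analytic result is due to Brown and Grabovsky [4]. They found the exponent $\frac2\pi\arcsin(1/y)$ for extrapolating a completely monotone function from $[0,1]$ to a point $y$. In our problem the interval grows, the noise level varies along it by powers of $n$, and the whole tail must be recovered.

For linear functionals of mixtures, Donoho and Liu [7] and Polyanskiy and Wu [14] reduced minimax rates to moduli of continuity. The latter authors evaluated such moduli by complex analysis in species problems, and we follow that general plan. We also use Carleman's quenching function (see [1]) and the usual total variation argument for contaminated data (see Chen et al. [5]).

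## 2 Estimators behind a global jump filter

Let $Y_j=\frac n2|\Delta_jX|^2$, with order statistics $Y_{(1)}\le\dots\le Y_{(n)}$. A **filtered estimator** is a measurable function of $(Y_{(1)},\dots,Y_{(s_n)})$. We consider a *fixed cut-off ratio*, $s_n=\lfloor n(1-\alpha)\rfloor$, and a *moving threshold*, $s_n=n-\lfloor n^\delta\rfloor$.

Write
$$N=\log n,\qquad \tilde X=X-J,\qquad \tilde Y_j=\tfrac n2|\Delta_j\tilde X|^2,\qquad \bar v=\sup_{t<1}\sigma_t^2 .$$
The variable $\zeta$ is standard normal and independent of $\mathcal F$. The model may depend on $n$, but constants do not. Let $\xi\in[0,1)$.

**[A1]** For some constant $K$, we have $|b_t|\le K$, $K^{-1}\le\sigma_t^2\le K$ and $E|\sigma_t-\sigma_s|^2\le K|t-s|$.

**[A2]** For each $\eta>0$, the inequality $\sigma_t^2\ge(1-\eta)\bar v$ holds on a random interval whose inverse length is $O_P(1)$.

**[A3]** $\Lambda_n:=\#\{j;\ \Delta_jJ\neq0\}=O_P(n^\xi)$.

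Leverage, jumps of $\sigma$, and clustered or endogenous jumps of $X$ are allowed. If $(b,\sigma)$ does not depend on $n$, then [A2] follows from right-continuity, and [A1] is needed only after localization.

For $a\in(0,1)$, let $\mathcal P_n(a,\xi)$ be the set of models with $b=0$, $\Lambda_n\le n^\xi$, and deterministic $\sigma>0$ satisfying
$$a\le\sigma_t^2\le1,\qquad|\sigma_t^2-\sigma_s^2|\le3|t-s|^{1/2}.$$
Every sequence of such models satisfies [A1]–[A3]. Hence upper bounds proved under these conditions are uniform on $\mathcal P_n(a,\xi)$. With the infimum taken over filtered estimators, put
$$R_n(r;a,\xi)=\inf_{T_n}\sup_{\mathcal P_n(a,\xi)}P\big[|T_n-\Theta|\ge r\big].$$

We now define the exponent. For $\ell\in(0,1)$, let
$$m(y)=\min\Big\{\frac{1+y}2,\,1-\xi\Big\},\qquad S(u)=\sqrt{(\ell^2-u^2)_+},\qquad M(u)=m(S(u))1_{\{|u|<\ell\}},$$
$$F_\ell(r)=r+\frac1\pi\int\frac{r\,M(u)}{r^2+u^2}\,du,\qquad\gamma_\ell=\inf_{r>0}F_\ell(r),\qquad\gamma(\delta,\xi)=\gamma_{1-\delta}.\tag{2.1}$$

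**Lemma 2.1.** *Let $\ell=1-\delta$.*

*(i) $\gamma_\ell\le F_\ell(0+)=m(\ell)$, and $\gamma_{c\ell}\ge c\gamma_\ell$ for $c\in(0,1)$.*

*(ii) Let $\xi\le\delta/2$. If $\ell\ge2/\pi$, then $\gamma_\ell=(1+\ell)/2$. Otherwise $\gamma_\ell=(\theta+\sin\theta)/\pi$, where $\theta\in(0,\pi/2)$ solves $1-\cos\theta=\pi\ell/2$.*

*(iii) Let $\xi\ge1/2$. If $\ell\ge2(1-\xi)/\pi$, then $\gamma_\ell=1-\xi$. Otherwise $\gamma_\ell=(1-\xi)(\theta+\sin\theta)/\pi$, where $\theta\in(0,\pi)$ solves $1-\cos\theta=\pi\ell/(1-\xi)$.*

*Proof.* Part (i) follows from the continuity of $M$ at $0$ and from $m(cy)\ge c\,m(y)$, which gives $F_{c\ell}(cr)\ge cF_\ell(r)$.

The Poisson integrals of $1_{(-\ell,\ell)}$ and $S$ at $r$ are $\frac2\pi\arctan(\ell/r)$ and $\sqrt{r^2+\ell^2}-r$. In cases (ii) and (iii), respectively, this gives
$$F_\ell(\ell\cot\theta)=\frac\theta\pi+\frac\ell2\cot\frac\theta2,\qquad F_\ell\Big(\ell\cot\frac\theta2\Big)=(1-\xi)\frac\theta\pi+\ell\cot\frac\theta2 .$$
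Minimize these convex functions over $(0,\pi/2)$ and $(0,\pi)$. ∎

In case (ii), $\gamma_\ell=1/2$ means $\theta+\sin\theta=\pi/2$, that is, $\theta=\pi/2-D$. This gives $\delta=\delta_*$.

## 3 Extrapolation and testing

A hat denotes the Laplace transform. The variable $\zeta^2/(2\lambda)$ has density $p_\lambda(y)=\sqrt{\lambda/(\pi y)}\,e^{-\lambda y}$. Therefore
$$E\,g\big(\zeta^2/(2\lambda)\big)=\sqrt{\lambda/\pi}\;\hat k(\lambda)\qquad\text{if }g(y)=\sqrt y\,k(y).\tag{3.1}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\psi(y)=(1-|y-2|)_+$, so that $\hat\psi(\lambda)=e^{-\lambda}(1-e^{-\lambda})^2\lambda^{-2}$.

On $\mathbb H=\{\operatorname{Re}z>0\}$, define
$$H(z)=\frac1\pi\int\frac{M(u)}{z-iu}\,du .$$
Its real part is the Poisson integral of $M$, and $r+H(r)=F_\ell(r)$ for $r>0$. Since $M$ is piecewise smooth, the boundary value $H(iu)$ exists for all but finitely many $u$, and $\operatorname{Re}H(iu)=M(u)$.

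### 3.1 Extrapolation lemmas

In this subsection, $L=\ell N$ and $n$ is large.

**Lemma 3.1.** *Let $y=N\sqrt{r^2+\ell^2}$ with $r>0$. There is a signed measure $K_y$ on $[0,L]$ such that*
$$\sup_{\lambda\ge1}\big|e^{-\lambda y}-\hat K_y(\lambda)\big|\le n^{-F_\ell(r)},\qquad\int n^{-m(s/N)}\,|K_y|(ds)\le n^{-F_\ell(r)} .$$

*Proof.* Let $K_y$ be the image under $u\mapsto NS(u)$ of the measure
$$n^{-F_\ell(r)}\,\frac{r}{\pi(r^2+u^2)}\,\operatorname{Re}\big(n^{iu+H(iu)}\big)\,du\qquad(|u|<\ell).$$
The second inequality follows from $|n^{iu+H(iu)}|=n^{M(u)}$.

On $\mathbb H$ we have $\operatorname{Re}\sqrt{z^2+\ell^2}\ge\operatorname{Re}z$. So, for $\lambda\ge1$, the analytic function
$$z\mapsto n^{\,z+H(z)-\lambda\sqrt{z^2+\ell^2}}$$
is bounded, and it equals the Poisson integral of its boundary values. Its value at $r$ is $n^{F_\ell(r)}e^{-\lambda y}$. The part of the integral over $|u|<\ell$ has real part $n^{F_\ell(r)}\hat K_y(\lambda)$. For $|u|>\ell$, the boundary values have modulus one. This proves the first inequality. ∎

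**Lemma 3.2.** *There is a Lipschitz function $f_n$ on $[0,\infty)$, vanishing on $[L+3,\infty)$, such that $g_n(y)=f_n(y)-2y$ satisfies*
$$\sup_{\lambda\ge1}\big|E\,g_n(\zeta^2/(2\lambda))\big|\le CN^4n^{-\gamma_\ell},\tag{3.2}$$
$$|g_n(y)|+|g_n'(y)|\le CN^4(1+y)\,n^{-\gamma_\ell}\min\{n^{1/2}e^{y/2},\,n^{1-\xi}\}\quad a.e.\tag{3.3}$$
*In particular, $\|f_n\|_\infty\le CN^5n^{1-\xi-\gamma_\ell}$.*

*Proof.* Put
$$\rho(y)=2\sqrt y\,\chi(y-L-1),\qquad\rho_1(y)=\sum_{k\ge0}(k+1)\rho''(y+1-k),$$
where $\rho=0$ on the negative axis. Then $\rho_1$ is supported in $[L,\infty)$, $|\rho_1(y)|\le Cy^3$, and $\hat\rho=\hat\psi\hat\rho_1$. Define
$$\kappa=\int_L^\infty\rho_1(y)K_y\,dy,\qquad g_n(y)=\sqrt y\,\{(\psi*\kappa)(y)-\rho(y)\}.$$
Since $\psi*\kappa$ is supported in $[1,L+3]$, we have $g_n=0$ on $[0,1]$ and $g_n(y)=-2y$ for $y\ge L+3$.

In Lemma 3.1, $F_\ell(r)\ge\max\{\gamma_\ell,\ y/N-1\}$. Splitting at $y=2N$ and using $\gamma_\ell\le1$, we get
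$$\int_L^\infty|\rho_1(y)|\,n^{-F_\ell(r)}dy\le CN^4n^{-\gamma_\ell}.$$
Hence $|\hat\kappa-\hat\rho_1|\le CN^4n^{-\gamma_\ell}$ on $[1,\infty)$. By (3.1), the expectation in (3.2) equals $\sqrt{\lambda/\pi}\,\hat\psi(\lambda)\{\hat\kappa(\lambda)-\hat\rho_1(\lambda)\}$. This proves (3.2).

Since $m$ is nondecreasing, Lemma 3.1 also gives
$$|(\psi*\kappa)(y)|+|(\psi*\kappa)'(y)|\le2|\kappa|([0,y])\le CN^4n^{m(y/N)-\gamma_\ell}.$$
Moreover, $|\rho|+|\rho'|\le C\sqrt y\,1_{\{y>L\}}$, and $m(y/N)\ge\gamma_\ell$ for $y>L$. These bounds give (3.3). The last assertion follows because $\gamma_\ell\le1-\xi$. ∎

### 3.2 Indistinguishable volatilities

The next lemma applies to both choices of $s_n$.

**Lemma 3.3.** *Fix $A>1$, $a\in(0,1/A)$ and $\epsilon>0$. Let $\phi_n\in C^1[1,A]$ vanish at $1$ and $A$, with $\|\phi_n'\|_\infty\to0$. Put*
$$\Phi(y)=\int_1^Ae^{-\lambda y}\phi_n(\lambda)\,d\lambda,\qquad d_n=\sqrt\pi\int_1^A\lambda^{-3/2}\phi_n(\lambda)\,d\lambda .$$
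*Let $L_n\in[1,N]$ satisfy $ne^{-L_n}\le(n-s_n)/2$. Suppose that $\sqrt n|d_n|\to\infty$ and*
$$|\Phi(y)|+|\Phi'(y)|\le Cn^{-\epsilon-m(y/N)}\qquad(0\le y\le L_n).\tag{3.4}$$
*Then $\liminf_nR_n(|d_n|/3;a,\xi)\ge1/2$. If $\xi=0$, models with $J=0$ suffice.*

*Proof.* (I) We construct two priors on $\sigma$. Let $\nu_0$ be the law of $\lambda=1/v$, where $v$ is uniform on $[1/A,1]$, and let
$$\nu_1=\nu_0+\sqrt\pi\,(\sqrt\lambda\,\phi_n)'\,d\lambda .$$
For large $n$, both are probability measures, and the quantile function $Q_i$ of $v$ under $\nu_i$ is 2-Lipschitz. Integration by parts gives
$$\int\lambda^{-1}d(\nu_1-\nu_0)=d_n,\qquad\int p_\lambda(y)\,d(\nu_1-\nu_0)=-\big(\sqrt y\,\Phi(y)\big)'.\tag{3.5}$$

Under prior $i$, draw $n$ independent values of $v$ and sort them as $v_1\le\dots\le v_n=v_{n+1}$. For $t=(j-1+s)/n$ with $s\in[0,1]$, set
$$\sigma_t^2=v_j+(v_{j+1}-v_j)(3s^2-2s).$$
This function is continuous, and its mean over $[t_{j-1},t_j]$ is $v_j$.

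The maximal spacing of $n$ uniform variables is at most $2N/n$ with probability tending to one, and their quantile process has uniform error $O_P(n^{-1/2})$. Hence, with probability tending to one, $a\le\sigma^2\le1$ and
$$|\sigma_t^2-\sigma_s^2|\le\min\{16N|t-s|,\ 2|t-s|+n^{-1/3}\}\le3|t-s|^{1/2}.$$

Under prior $i$, we have $\Theta=\int\lambda^{-1}d\nu_i+O_P(n^{-1/2})$. The order statistics of $(\tilde Y_j)$ are exactly those of an i.i.d. sample with density $\int p_\lambda\,d\nu_i$.

(II) Let $Y$ have this density, and let $P_i$ be the law of $Y\wedge L_n$. For $i=0$, the density is at least $cy^{-1/2}e^{-y}/(1+y)$. So $P_0$ has mass at least $cL_n^{-3/2}e^{-L_n}$ at $L_n$. By (3.5), $P_1-P_0$ has mass $\sqrt{L_n}\,\Phi(L_n)$ there. Thus (3.4) gives
$$\Big|\frac{dP_1}{dP_0}(y)-1\Big|\le CN^2n^{-\epsilon}e^y\max\{n^{-1/2}e^{-y/2},\,n^{\xi-1}\}\qquad(0<y\le L_n).$$

Put
$$U=\{y\le(1-2\xi)N\},\qquad h=\Big(\frac{dP_1}{dP_0}-1\Big)1_U,\qquad P_2=\Big(1+h-\int h\,dP_0\Big)P_0 .$$
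Since $\|h\|_\infty\le CN^2n^{-\epsilon}$, the measure $P_2$ is a probability for large $n$. Under prior 0, $P[Y\ge y]\le e^{-y}$, so $\int e^ydP_0\le1+N$. Therefore
$$\chi^2(P_2\|P_0)\le\int h^2dP_0\le CN^5n^{-1-2\epsilon},$$
and the total variation distance between $P_2^{\otimes n}$ and $P_0^{\otimes n}$ tends to zero.

Furthermore, $\int h\,dP_0=-(P_1-P_0)(U^c)$. By (3.4) and (3.5),
$$\|P_1-P_2\|_{TV}\le2|P_1-P_0|(U^c)\le CN^{3/2}n^{\xi-1-\epsilon}.$$

(III) Under prior 0, let $J=0$. Under prior 1, take the Markov kernel of a maximal coupling of $P_1$ with $P_2$, and apply it independently to each $\tilde Y_j\wedge L_n$. If it moves this value to $y'$, let $J$ jump at $t_j$ so that $Y_j=y'$. Stop after $\lfloor n^\xi\rfloor$ jumps. The expected number of moves is $o(n^\xi)$, so stopping has an effect only with probability $o(1)$. If $\xi=0$, then $P_2=P_1$ and no jump occurs.

The laws of the ordered values $Y_j\wedge L_n$ under the two priors are now at total variation distance $o(1)$. The condition on $L_n$ gives $P[Y_{(s_n)}<L_n]\to1$ under prior 0, and hence also under prior 1. So the laws of any filtered estimator under the two priors are at distance $o(1)$. Since $\Theta$ lies within $o_P(|d_n|)$ of two points at distance $|d_n|$, the claim follows. ∎

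## 4 Rate of convergence with a fixed cut-off ratio

With a fixed cut-off ratio, consistent estimation is possible without normalization, but no polynomial rate is.

**Theorem 4.1.** *Let $\alpha,a\in(0,1)$, $\xi\in[0,1)$ and $s_n=\lfloor n(1-\alpha)\rfloor$. For $c>0$, put*
$$\varrho=\frac{1-\sqrt a}{1+\sqrt a},\qquad r_n=\varrho^{\,c\log n/\log\log n}.$$
*If $c<\min\{1/2,1-\xi\}$, then $R_n(r_n;a,\xi)\to0$. If $c>\min\{1/2,1-\xi\}$, then $\liminf_nR_n(r_n;a,\xi)\ge1/2$.*

*Proof.* (I) Let $c<c'<m(0)$, and choose $\varrho_1>\varrho$ with $\varrho_1^{c'}<\varrho^c$. Fix $L>0$ such that $P[a\zeta^2/2<4L]<1-\alpha$. Then $P[Y_{(s_n)}\ge4L]\to1$ uniformly on $\mathcal P_n(a,\xi)$. Put
$$q=\lfloor c'N/\log N\rfloor,\qquad h=L/q,\qquad x(\lambda)=\frac{1-e^{-h\lambda}}h,\qquad u(\lambda)=\frac{\sqrt\pi\,\lambda^{-3/2}}{L\hat\psi(L\lambda)} .$$
The function $u$ is analytic on $\mathbb H$.

The Bernstein ellipse of $[1,1/a]$ passing through $0$ has parameter $1/\varrho$. So there is an interval $I$, containing $[1,1/a]$ in its interior, whose closed Bernstein ellipse of parameter $1/\varrho_1$ lies in $\mathbb H$. For small $h$, the functions $x\mapsto u(-h^{-1}\log(1-hx))$ are analytic and uniformly bounded on this ellipse, and $x([1,1/a])\subset I$.

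Bernstein's approximation theorem gives a polynomial $\Pi$ of degree at most $q$, bounded by $C$ on $I$, with
$$|\Pi(x(\lambda))-u(\lambda)|\le C\varrho_1^q\qquad(1\le\lambda\le1/a).$$
The coefficients of $\Pi$ are bounded by $C^q$. Hence $\Pi(x(\lambda))=\sum_{k=0}^qc_ke^{-kh\lambda}$ with $\sum_k|c_k|\le(Cq)^q=n^{c'+o(1)}$. Define
$$f(y)=\sqrt y\sum_{k=0}^qc_k\,\psi\Big(\frac{y-kh}L\Big),\qquad T_n=\frac1n\sum_{j\le s_n}f(Y_{(j)}).$$
The function $f$ vanishes on $[4L,\infty)$, so $T_n=n^{-1}\sum_{j\le n}f(Y_j)$ with probability tending to one.

In $\mathcal P_n(a,\xi)$, the $\tilde Y_j$ are independent and distributed as $v_j\zeta^2/2$, where $v_j=n\int_{t_{j-1}}^{t_j}\sigma_t^2dt$. By (3.1), $Ef(\tilde Y_j)=v_j+O(\varrho_1^q)$. Thus
$$T_n-\Theta=O(\varrho_1^q)+O_P\big(n^{c'+o(1)}(n^{-1/2}+n^{\xi-1})\big)=o_P(r_n).$$

(II) Let $m(0)<c'<c$, $q=\lceil c'N/\log N\rceil$ and $1<A<1/a$. With $W(\lambda)=(\lambda-1)(A-\lambda)$, put
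$$\phi_n=\frac{(W^q)^{(q-1)}}{N\,q!\,(A-1)^q}.$$
This function vanishes at $1$ and $A$. By Rodrigues' formula, $N\phi_n'$ is, up to sign, the Legendre polynomial of degree $q$ on $[1,A]$. So $\|\phi_n'\|_\infty\le1/N$.

Let $L_n=1+\log(2/\alpha)$. Integrating by parts $q-1$ times gives
$$|\Phi|+|\Phi'|\le C^q/q!=n^{-c'+o(1)}\qquad\text{on }[0,L_n].$$
Thus (3.4) holds. The same integration gives
$$|d_n|=\frac{2\,\Gamma(q+1/2)}{N\,q!\,(A-1)^q}\int_1^A\Big(\frac{W(\lambda)}\lambda\Big)^q\lambda^{-1/2}d\lambda .$$
The maximum of $W(\lambda)/\lambda$ is $(\sqrt A-1)^2$. Hence $|d_n|^{1/q}\to(\sqrt A-1)/(\sqrt A+1)$. For $A$ close to $1/a$, we get $|d_n|/r_n\to\infty$, and Lemma 3.3 applies. ∎

## 5 Asymptotic mixed normality with a moving threshold

From now on, $s_n=n-\lfloor n^\delta\rfloor$ and $0\le\xi<\delta<1$.

### 5.1 The level of the filter

Write
$$\sqrt n\,\Delta_j\tilde X=\sigma_{t_{j-1}}W_j+e_j,\qquad W_j=\sqrt n\,\Delta_jw .$$
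Under [A1], $Ee_j^2\le C/n$. In particular, $\max_j|e_j|=O_P(1)$.

**Lemma 5.1.** *Under [A1]–[A3], $Y_{(s_n)}/N=(1-\delta)\bar v+o_P(1)$.*

*Proof.* Fix $c\in(0,1)$ and a deterministic interval of positive length. The number of $j$ with $t_{j-1}$ in this interval and $W_j^2/2>cN$ is binomial with mean $n^{1-c+o(1)}$. Apart from $O_P(n^\xi)$ indices, we have $\sqrt{2Y_j}=|\sigma_{t_{j-1}}W_j|+O_P(1)$, uniformly in $j$.

If $c>1-\delta$, only $o_P(n^\delta)$ of the $Y_j$ therefore exceed $(c\bar v+o_P(1))N$. This gives the upper bound.

Let $c<1-\delta$. With probability arbitrarily close to one, the interval in [A2] contains a cell of a sufficiently fine fixed partition of $[0,1]$. Apply the binomial count to each cell. It follows that more than $n^\delta$ of the $Y_j$ exceed $(c(1-\eta)\bar v-o_P(1))N$. Let $c\uparrow1-\delta$ and $\eta\downarrow0$. ∎

When $J=0$, the deleted squares thus sum to at least $(2(1-\delta)\bar v+o_P(1))\,n^{\delta-1}\log n$. This is why the trimmed sum requires $\delta<1/2$.

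### 5.2 The extrapolated realized volatility

Fix $\eta>0$. Put $\ell=(1-\delta)(1+\eta)^{-2}$ and $L=\ell N$, and take $f_n$ from Lemma 3.2. Let $v_n$ be the largest integer power of $1+\eta$ not exceeding $Y_{(s_n)}/(L+3)$. The **extrapolated realized volatility** is
$$\mathbf E_n=\frac{v_n}n\sum_{j\le s_n}f_n\big(Y_{(j)}/v_n\big),$$
with $\mathbf E_n=0$ if $Y_{(s_n)}=0$. It is a filtered estimator, and it uses no knowledge of the range of $\sigma$. We compare it with the unobservable $\tilde{\mathbf V}_n=\sum_{j\le n}|\Delta_j\tilde X|^2$.

**Lemma 5.2.** *Under [A1]–[A3], $\mathbf E_n-\tilde{\mathbf V}_n=O_P(n^{-\gamma_\ell+\epsilon})$ for every $\epsilon\in(0,1)$.*

*Proof.* By Lemma 5.1, $\bar v\le v_n\le(1+\eta)^3\bar v$ with probability tending to one. Only finitely many powers of $1+\eta$ lie in $[K^{-1},(1+\eta)^3K]$. It therefore suffices to work on the event $\{v_n=v\ge\bar v\}$ for a fixed number $v$.

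On this event, $f_n(Y_{(j)}/v)=0$ for $j>s_n$. With $I_j=1_{\{\sigma^2_{t_{j-1}}\le v\}}$, we get
$$\mathbf E_n-\tilde{\mathbf V}_n=\frac vn\sum_{j\le n}\big\{f_n(Y_j/v)-f_n(\tilde Y_j/v)\big\}+\frac vn\sum_{j\le n}I_j\,g_n(\tilde Y_j/v).$$
We estimate the right-hand side on the whole probability space. Its first term is bounded by $2v\Lambda_n\|f_n\|_\infty/n=O_P(N^5n^{-\gamma_\ell})$.

For the second term, put $\varphi(x)=g_n(x^2/2)$ and $\omega(x)=e^{(1-\epsilon/2)x^2/4}$. Since $\min\{e^{x^2/4},n^{1/2}\}\le n^{\epsilon/2}e^{(1-\epsilon)x^2/4}$, the bound (3.3) gives
$$|\varphi(x)|+|\varphi'(x)|\le Cn^{1/2-\gamma_\ell+\epsilon}\,\omega(x).\tag{5.1}$$
Note that $E\,\omega(|\zeta|+B)^2<\infty$ for every $B\ge0$.

Let $x_j=\sigma_{t_{j-1}}W_j/\sqrt v$, so that $|x_j|\le|W_j|$ when $I_j=1$. On the event $\{\max_j|e_j|\le B\sqrt v\}$,
$$I_j\big|g_n(\tilde Y_j/v)-\varphi(x_j)\big|\le Cn^{1/2-\gamma_\ell+\epsilon}\,|e_j|\,\omega(|W_j|+B).$$
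By the Cauchy–Schwarz inequality, the right-hand side has mean $O(n^{-\gamma_\ell+\epsilon})$. The probability of this event is arbitrarily close to one for large $B$.

It remains to bound $n^{-1}\sum_jI_j\varphi(x_j)$. By (3.2), the conditional mean of the $j$-th summand given $\mathcal F_{t_{j-1}}$ is $O(N^4n^{-\gamma_\ell})$. By (5.1), its second moment is $O(n^{1-2\gamma_\ell+2\epsilon})$. Orthogonality of martingale differences completes the proof. ∎

**Theorem 5.3.** *Suppose that [A1]–[A3] hold.*

*(a) Let $\beta<\min\{1/2,\gamma(\delta,\xi)\}$. For sufficiently small $\eta$, we have $\mathbf E_n-\Theta=o_P(n^{-\beta})$. In particular, $R_n(n^{-\beta};a,\xi)\to0$ for every $a\in(0,1)$.*

*(b) Suppose that $\gamma(\delta,\xi)>1/2$ and that $\tilde X$ does not depend on $n$. For sufficiently small $\eta$,*
$$n^{1/2}(\mathbf E_n-\Theta)\longrightarrow\Big(2\int_0^1\sigma_t^4dt\Big)^{1/2}\zeta\qquad\mathcal F\text{-stably}.\tag{5.2}$$

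*Proof.* Lemma 2.1(i) gives $\gamma_\ell\ge(1+\eta)^{-2}\gamma(\delta,\xi)$. For bounded $b$ and $\sigma$, we have $\tilde{\mathbf V}_n-\Theta=O_P(n^{-1/2})$. Under the assumptions of (b), $\tilde{\mathbf V}_n$ satisfies (5.2) by the classical limit theorem for realized volatility; see [10] or [9, Section 5.3]. Now apply Lemma 5.2. ∎

## 6 Optimality of the exponent

In this section, $\ell=1-\delta$ and $\gamma=\gamma_\ell$. We first represent (2.1) by a Green potential. Put $k(y,s)=\log|(y+s)/(y-s)|$.

**Lemma 6.1.** *Suppose that $\gamma<m(\ell)$. There is a locally finite positive measure $\mu$ on $(0,\ell]$ such that $G(y)=\int k(y,s)\,\mu(ds)$ is continuous on $(0,\infty)$ and*
$$y+G(y)=\begin{cases}m(y)&(0<y\le\ell),\\ F_\ell\big(\sqrt{y^2-\ell^2}\big)&(y>\ell).\end{cases}$$

*Proof.* (I) At a point $u$ where $M$ is smooth, the inward normal derivative of $\operatorname{Re}(z+H(z))$ at $iu$ is $1-\mathcal DM(u)$, where
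$$\mathcal DM(u)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{M(u)-M(t)}{(u-t)^2}\,dt .$$
Since $M\le M(0)=m(\ell)$,
$$F_\ell(r)-m(\ell)=r\Big(1-\frac1\pi\int\frac{M(0)-M(t)}{r^2+t^2}\,dt\Big)\ge r\big(1-\mathcal DM(0)\big).$$
The assumption therefore implies $\mathcal DM(0)>1$.

We claim that $\mathcal DM(u)\ge\mathcal DM(0)$ at every smooth point $u\in(-\ell,\ell)$. Write
$$M=m(0)1_{(-\ell,\ell)}+\tfrac12(S\wedge c),\qquad c=\min\{\ell,(1-2\xi)_+\}.$$
For the first term, $\mathcal D1_{(-\ell,\ell)}(u)=2\ell/\{\pi(\ell^2-u^2)\}$ is smallest at $0$.

For the second term, on the interval $\{S>c\}$ we have
$$\mathcal D(S\wedge c)(u)=\frac1\pi\int_{\{S\le c\}}\frac{c-S(t)}{(u-t)^2}\,dt .$$
This is even and convex in $u$, and hence smallest at $0$.

Next, $\mathcal DS=1$ on $(-\ell,\ell)$, because the Poisson integral of $S$ is $\operatorname{Re}(\sqrt{z^2+\ell^2}-z)$. If $0<S(u)<c$, comparison of the integrands gives
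$$\mathcal D(S\wedge c)(u)\ge\mathcal DS(u)=\mathcal DS(0)\ge\mathcal D(S\wedge c)(0).$$
This proves the claim. So the normal derivative is negative at every smooth point $u\in(-\ell,\ell)$.

(II) The map $r(y)=\sqrt{y^2-\ell^2}$ is conformal from $\mathbb H\setminus(0,\ell]$ onto $\mathbb H$, and $|r(y)-y|\le\ell$. The two sides of the slit correspond to the points $iu$ with $|u|<\ell$. Define
$$G(y)=\operatorname{Re}\{r(y)+H(r(y))-y\}.$$
This function is bounded and is harmonic off the slit. It extends continuously to the slit with value $m(y)-y$. It tends to zero at every nonzero point of the imaginary axis.

By (I), at every point of the slit other than $c$ and $\ell$, both normal derivatives of $G$ pointing away from the slit are negative. Thus $G$ is superharmonic there. The two exceptional points are removable by continuity.

The minimum principle gives $G\ge0$. The greatest harmonic minorant of $G$ is bounded and has zero boundary values off the origin, so it vanishes. The Riesz decomposition theorem [15, Chapter 4] now represents $G$ as the Green potential of its Riesz measure, which is carried by $(0,\ell]$. The Green function of $\mathbb H$ with a pole $s>0$ is $k(\cdot,s)$. ∎

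**Theorem 6.2.** *For every $\beta>\min\{1/2,\gamma(\delta,\xi)\}$, there is $a\in(0,1)$ such that*
$$\liminf_{n\to\infty}R_n(n^{-\beta};a,\xi)\ge\tfrac12 .$$
*If $\xi\le\delta/2$, this holds even for the subclass with $J=0$.*

*Proof.* (I) If $\gamma\ge1/2$, compare the constant variances $1$ and $1-3n^{-\beta}$, with $J=0$. The total variation distance between the full samples tends to zero, which proves the claim.

If $\gamma=m(\ell)<1/2$, then $\gamma=1-\xi$. Apply Lemma 3.3 with $A=2$, $L_n=N$ and $\phi_n(\lambda)=n^{\xi-1-\epsilon}(\lambda-1)(2-\lambda)$, for small $\epsilon$.

We may therefore assume $\gamma<\min\{1/2,m(\ell)\}$, which implies $\gamma<m(0)$. Choose $\epsilon>0$ with $\gamma+5\epsilon<\min\{m(0),\beta\}$.

(II) By Lemma 6.1, there is $y_0>\ell$ with $y_0+G(y_0)=\gamma$. By continuity, we can choose $\eta\in(0,\epsilon)$ such that $\ell+2\eta<\min\{y_0,1\}$ and $z+G(z)>m(z)-\epsilon$ on $[\eta,\ell+2\eta]$.

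The continuous functions $\int_{[1/j,\ell]}\{k(z,s)\wedge j\}\,\mu(ds)$ increase to $G(z)$. By Dini's theorem, the convergence is uniform on $[\eta,\ell+2\eta]$. Fix a large $j$, and approximate the restriction of $\mu$ to $[1/j,\ell]$ weakly by finitely many equal atoms. We obtain $p>0$ and finitely many points $x_i\in(0,\ell]$ such that $G_1(z)=p\sum_ik(z,x_i)$ satisfies
$$z+G_1(z)>m(z)-\epsilon\quad(\eta\le z\le\ell+2\eta),\qquad y_0+G_1(y_0)<\gamma+\epsilon.\tag{6.1}$$

Put $B(z)=\prod_i(z-x_i)/(z+x_i)$, $q=\lceil pN\rceil+1$ and $L_n=(\ell+\eta)N$. Define
$$\Psi(y)=n^{-4\epsilon}e^{-y}B(z)^q(1+z)^{-3},\qquad z=\eta+y/N .$$
For $z>0$ we have $|B(z)|^{q-1}\le n^{-G_1(z)}$. So (6.1) gives
$$|\Psi(y)|+|\Psi'(y)|\le Cn^{-2\epsilon-m(y/N)}\qquad(0\le y\le L_n).\tag{6.2}$$

On $(\ell,\infty)$, the function $B$ is positive and increasing. Hence $\Psi>0$ on $[L_n,\infty)$. By (6.1), $\Psi\ge cn^{-\gamma-5\epsilon}$ on the unit interval starting at $(y_0-\eta)N$. Together with (6.2) and $\gamma+5\epsilon<m(0)$, this yields
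$$\int_0^\infty\sqrt y\,\Psi(y)\,dy\ge c\,n^{-\gamma-5\epsilon}\tag{6.3}$$
for large $n$.

(III) For $\operatorname{Re}y\ge-\eta N$, the function $\Psi$ is analytic and $|e^y\Psi(y)|\le n^{-4\epsilon}|1+z|^{-3}$. Its inverse Laplace transform
$$\phi(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}y=x}e^{\lambda y}\Psi(y)\,dy$$
is real, is of class $C^1$, and does not depend on $x\ge-\eta N$. Letting $x\to\infty$ shows that $\phi=0$ on $(-\infty,1]$. Taking $x=-\eta N$ shows that
$$|\phi(\lambda)|+|\phi'(\lambda)|\le CN^2n^{-4\epsilon-\eta(\lambda-1)}\qquad(\lambda\ge1).$$

Let $A=2+1/\eta$ and $\phi_n(\lambda)=\phi(\lambda)\chi(A-\lambda)$. Then $\phi_n$ vanishes at $1$ and $A$, $\|\phi_n'\|_\infty\to0$, and
$$\int_1^\infty(1+\lambda)\,|\phi-\phi_n|\,d\lambda\le CN^2n^{-1-4\epsilon}.$$
Since $\hat\phi=\Psi$ and $m\le1$, the bound (6.2) implies (3.4). By (6.3),
$$d_n=2\int_0^\infty\sqrt y\,\Psi(y)\,dy+o(n^{-1})\ge c\,n^{-\gamma-5\epsilon}.$$
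Finally, $ne^{-L_n}=n^{\delta-\eta}$. Lemma 3.3 applies with any $a<1/A$.

If $\xi\le\delta/2$, then $\gamma(\delta,\xi)=\gamma(\delta,0)$, and the construction for $\xi=0$ has no jumps. ∎

Theorems 5.3 and 6.2 identify $\min\{1/2,\gamma(\delta,\xi)\}$ as the minimax exponent. They give the following boundaries for efficiency.

**Theorem 6.3.** *In the statements about (5.2), assume [A1]–[A3] with $\tilde X$ independent of $n$.*

*(a) If $\xi<\delta_*/2$ and $\delta<\delta_*$, some filtered estimator satisfies (5.2).*

*(b) If $\delta>\delta_*$, there are $a\in(0,1)$ and $\beta<1/2$ such that no filtered estimator attains the rate $n^{-\beta}$ uniformly on $\mathcal P_n(a,0)$. This holds even when $J=0$.*

*(c) If $\delta\le1-1/\pi=0.6816\ldots$, then (5.2) is attainable for every $\xi<1/2$. If $\delta>1-1/\pi$, the minimax exponent is less than $1/2$ for some $\xi<1/2$.*

*Proof.* A filtered estimator for one value of $\delta$ is also a filtered estimator for every smaller value. In (a), we may thus assume $2\xi\le\delta<\delta_*$. Then (a) and (b) follow from Lemma 2.1(ii) and Theorems 5.3 and 6.2.

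For (c), let $\delta=1-1/\pi$ and $\xi<1/2$. The function $F_\ell$ extends continuously to $[0,\infty)$ and tends to infinity. At every point it is strictly larger than the corresponding function for $\xi=1/2$, whose infimum is $1/2$ by Lemma 2.1(iii). Hence $\gamma(\delta,\xi)>1/2$.

If $\delta>1-1/\pi$, then $\gamma(\delta,1/2)<1/2$. By (2.1), $\gamma(\delta,\xi)\le\gamma(\delta,1/2)+1/2-\xi$, which is less than $1/2$ for $\xi$ close to $1/2$. ∎

## 7 Concluding remarks

The barrier $n^{1/2}$ belongs to the trimmed sum. The order statistics that pass the filter support efficient estimation up to $n^{\delta_*-\epsilon}$ deletions, for any $\epsilon>0$, without estimation of the spot volatility. For a fixed cut-off ratio, Theorem 4.1 shows that no function of these statistics attains a polynomial rate. This gives a minimax justification of the normalization recommended in [9].

The lower bounds concern filtered estimators. They do not apply to methods that exploit the time ordering together with the regularity of $\sigma$, such as bipower variation. Both ingredients matter. If the Hölder condition is removed from $\mathcal P_n(a,\xi)$, one may leave the $v_j$ in Lemma 3.3 unsorted and take $\sigma$ piecewise constant. The same lower bounds then hold for estimators that also see the times of the retained increments.

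Three questions remain open. We have not decided whether efficiency is possible at $\delta=\delta_*$. The exponent $\gamma(\delta,\xi)$ is the worst case over the range of the volatility, and we have not found the exponent for a prescribed $a$. Finally, the results are asymptotic, and the finite-sample performance of $\mathbf E_n$ has not been examined.
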